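# Unions of Concept Classes: The Counting Bound Is Tight up to a Polylogarithmic Factor in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## 1 Unions of Concept Classes

**Situation:** A concept class is the union of $k$ classes, each of VC dimension at most $d$. Let $D(k,d)$ be the largest possible VC dimension of the union. Restricting to a shattered set turns this into a covering problem. If $\kappa(n,d)$ is the least number of classes of VC dimension at most $d$ that cover $\{-1,1\}^n$, then
$$D(k,d)=\max\{n \mid \kappa(n,d)\le k\}.$$
Requiring the classes to be disjoint changes nothing.

**The counting bound:** Let $B(n,d)=\sum_{i\le d}\binom ni$ and $Q=Q(n,d)=2^n/B(n,d)$. Each class has at most $B(n,d)$ members [Sauer, 1972, Shelah, 1972]. Together with Hoeffding's inequality, this gives
$$\kappa(n,d)\ge Q,\qquad Q\ge\exp\left(\frac{(n-2d)^2}{2n}\right)\quad\text{for } n\ge 2d. \tag{1}$$

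**Question:** Section 4.1 of [Probit notes] proposes to bound the VC dimension of the weighted probit range space by partitioning its concept class. Lemma 11 there bounds the dimension by the sum over the parts. This needs a correction, because two antipodal Hamming balls of radius $d$ cover the cube of dimension $2d+1$. Lemma 12 there quotes the bound $3d$ for polynomially many parts from [Linial et al., 1991]. What is the best bound that such a partition can give? In particular, is there a better argument than counting?

**Earlier work:** The value $D(2,d)=2d+1$ is classical. For general $k$, counting gives $2d+O(\sqrt{d\ln k}+\ln k)$. A recent derivation is in Appendix A of [Aaronson et al., 2026].

The best published constructions that we know are covering codes [Cohen et al., 1997]. A Hamming ball of radius $d$ has VC dimension at most $d$, and $\lceil nQ\rceil$ random balls miss a given point with probability less than $2^{-n}$. Hence
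$$\kappa(n,d)\le\lceil nQ\rceil. \tag{2}$$
For balls, the factor $n$ cannot be removed. Given $k$ centres, some $x$ has inner product $O(\sqrt k)$ with all of them [Spencer, 1985]. So $k$ balls reach only $2d+O(\sqrt k)$, and radius $n/2-\sqrt n$ requires $\Omega(n)$ balls although $Q=O(1)$. The $k$-fold unions of individual concepts in [Eisenstat and Angluin, 2007] are a different operation.

**Results:** For general classes, the loss against the counting bound can be bounded independently of $n$. Theorem 1 shows, for all $n$ and $d$, that
$$Q\le\kappa(n,d)\le C\,Q\,(1+\ln Q)^C$$
with an absolute constant $C$. This determines the second-order term of $D(k,d)$, including its constant. If $k\to\infty$, however slowly, and $\ln k=o(d)$, then Theorem 2 gives
$$D(k,d)=2d+(2+o(1))\sqrt{d\ln k}.$$
Theorem 3 shows that a term of order $\sqrt d$ already appears with four classes. We do not settle the case of three classes.

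**Approach:** We arrange the coordinates in an array and divide it into a number of cells that does not depend on $n$. Points whose cell sums are about as large as those of a random point can be covered efficiently by balls. All other points will be covered by an absolute constant number of classes of a different kind.

## 2 Slack

We write $xz$ for the coordinatewise product and $\operatorname{dist}$ for the Hamming distance. Lipschitz constants refer to this distance. For $0\le l\le n$, let
$$Y_l(x)=x_1+\dots+x_l,\qquad x^{(l)}=(x_1,\dots,x_l,-x_{l+1},\dots,-x_n).$$

**Definition 1.** *Let $h>0$. We represent $S\subseteq[n]$ by the vector $\sigma\in\{-1,1\}^n$ that equals $1$ exactly on $S$. The set $S$ is large if $Y_n(\sigma)\ge -h$. A class has slack $h$ if it shatters no large set, i.e. if its VC dimension is less than $(n-h)/2$.*

To show that a class has slack $h$, we find for every large $S$ a vector $z$ such that no member of the class agrees with $z$ on $S$. Choosing $z$ with knowledge of $S$ resembles coding against localized errors [Bassalygo et al., 1989].

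**Lemma 1.** *If $S$ is large and $x$ agrees with $z$ on $S$, then $x_iz_i\ge\sigma_i$ for all $i$, and*
$$\operatorname{dist}(x,z\sigma)\le\frac{\langle x,z\rangle+h}{2}.$$

*Proof.* On $S$ we have $x_iz_i=1$, and elsewhere $\sigma_i=-1$. Therefore $2\operatorname{dist}(x,z\sigma)=\sum_i(x_iz_i-\sigma_i)\le\langle x,z\rangle+h$. □

**Lemma 2.** *The set $\{x\mid\max_l Y_l(x)>h\}$ is covered by two classes with slack $h$.*

*Proof.* We use a discrete form of Tanaka's equation, whose absolute value follows the recursion of [Lindley, 1952]. Define half-integers by
$$w_n=\tfrac12,\qquad w_{l-1}=w_l+\operatorname{sgn}(w_l)\,x_l .$$
Then $|w_{l-1}|-\frac12=\max\{0,\,|w_l|-\frac12+x_l\}$, so $|w_0|=\frac12+\max_lY_l(x)$. The given set is therefore covered by
$$H_-=\{x\mid w_0<\tfrac12-h\},\qquad H_+=\{x\mid w_0>\tfrac12+h\}.$$

Let $S$ be large. Put $r_l=\frac12+\sum_{i>l}\sigma_i$ and $z_l=\operatorname{sgn}(r_l)$, and suppose that $x$ agrees with $z$ on $S$. We show $w_l\ge r_l$ by downward induction. The difference is an even integer. If it is at least $2$, it stays nonnegative after one step. If it is zero, then either $l\in S$ and both walks go up, or $l\notin S$ and $r$ goes down. Thus $w_0\ge r_0\ge\frac12-h$ and $x\notin H_-$.

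For $H_+$, take $r_l=\frac12-\sum_{i>l}\sigma_i$ and $z_l=-\operatorname{sgn}(r_l)$. The same induction gives $w_0\le r_0\le\frac12+h$. □

**Lemma 3.** *Let $V$ be a $1$-Lipschitz function on the cube and let $r\ge0$. There is a red and blue colouring of the cube with the following property. Every path along which $V$ varies by at least $4r+4$ contains the centre of an entirely red ball of radius $r$ and the centre of an entirely blue one.*

*Proof.* Colour $x$ red if $V(x)$ lies in $[0,2r+2)$ modulo $4r+4$, and blue otherwise. Along the path, $V$ comes within $\frac12$ of every number between its extreme values. These include a number congruent to $r+1$ and one congruent to $3r+3$. The corresponding vertices are the required centres. □

We will use the paths $\sigma^{(0)},\dots,\sigma^{(n)}$. Taking intermediate values along such a path is the idea behind the balanced codes of [Knuth, 1986].

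## 3 Energy of Cell Sums

Throughout, $p=44$ and $\beta_0=(6\cdot10^p)^8$. For an integer $\beta\ge\beta_0$, we put
$$\delta=10^p\beta^{-1/8}\le\tfrac16 .$$

**Lemma 4.** *For every real $n\ge\beta^{2p}$ there are integers $b_0=1$, $b_1=\beta$, $b_2,\dots,b_J=R$ with $J\ge2$ such that*
$$b_j\mid b_{j+1},\qquad b_j^2\le b_{j+1}\le b_j^4\qquad(1\le j<J),$$
*and $N=R^p$ satisfies $(1-p/\beta)n\le N\le n$.*

*Proof.* Square $\beta$ repeatedly, and stop at the last term $b$ with $b^2\le n^{1/p}$. Let $R$ be the largest multiple of $b$ not exceeding $n^{1/p}$. Then $b^2\le R<b^4$ and $R\ge n^{1/p}-b\ge(1-1/\beta)n^{1/p}$. □

**Definition 2.** *An array is a map $a:[R]^p\to\{-1,1\}$. Dividing every axis into $b_j$ equal intervals gives the $b_j^p$ cells of level $j$. A cut of level $j$ negates all entries $a(u)$ with $u_i>s$, where $i$ is an axis and $s\in[0,R)$ is a multiple of $R/b_j$. The group generated by these cuts is $\Gamma_j$.*

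The groups are abelian and $\{\pm1\}=\Gamma_0\subseteq\dots\subseteq\Gamma_J$. The elements of $\Gamma_j$ are the multiplications by $\prod_i\varepsilon_i(u_i)$, where each sign function $\varepsilon_i$ is constant on the intervals of level $j$. Each element is a product of at most $pb_j$ cuts of level $j$.

**Definition 3.** *For a cell $C$, let $s_C(a)=|C|^{-1/2}\sum_{u\in C}a(u)$. For $1\le j\le J$, the energy of a cell $W$ of level $j-1$ and the deficit at level $j$ are*
$$\rho_W(a)=\operatorname*{avg}_{C\subseteq W\text{ of level }j}\min\{s_C(a)^2,\ b_j^{1/8}\},\qquad f_j(a)=\operatorname*{avg}_{W\text{ of level }j-1}\big(1-\rho_W(a)\big)_+ .$$
*The energy of the whole array is denoted by $\rho(a)$, so that $f_1=(1-\rho)_+$.*

The function $f_j$ takes values in $[0,1]$ and is $\Gamma_j$-invariant. Cells of level $J$ are single entries, so $f_J=0$.

Changing one entry changes one $s_C$ of level $j$ by $2b_j^{p/2}/\sqrt N$. The truncated square has Lipschitz constant $2b_j^{1/16}$, and each cell has weight $b_j^{-p}$. Hence $f_j$ has Lipschitz constant at most
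$$L_j=4\,b_j^{1/16-22}/\sqrt N. \tag{3}$$
For the same reason, $\rho$ is $L_1$-Lipschitz.

We first show that suitable signs pass energy from one level to the next coarser one.

**Lemma 5.** *For $1\le j<J$ and every array $a$,*
$$\min_{\gamma\in\Gamma_{j+1}}f_j(\gamma a)\le f_{j+1}(a)+(9^p+p)\,b_j^{-1/8}.$$

*Proof.* Write $\lambda=b_j^{1/8}$. Choose $\gamma$ by giving an independent uniform sign to every interval of level $j+1$ on every axis.

Let $C$ be a cell of level $j$. Then $s_C(\gamma a)$ is a multilinear polynomial of degree $p$ in these signs, and distinct subcells $C'$ of level $j+1$ contribute distinct monomials. Consequently
$$\mathbb E\,s_C(\gamma a)^2=\operatorname*{avg}_{C'\subseteq C}s_{C'}(a)^2\ge\rho_C(a). \tag{4}$$
Multiply $s_C(\gamma a)$ by a constant in $[0,1]$ to obtain a variable $\xi$ with $\mathbb E\xi^2=\min\{1,\rho_C(a)\}$. A polynomial of degree $p$ in uniform signs satisfies $\mathbb E\xi^4\le9^p(\mathbb E\xi^2)^2$ [Bonami, 1970]. Since $\min\{y,\lambda\}\ge y-y^2/\lambda$ for $y\ge0$, we get
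$$\mathbb E\min\{s_C(\gamma a)^2,\lambda\}\ge\min\{1,\rho_C(a)\}-9^p/\lambda .$$
For a cell $W$ of level $j-1$, it follows that
$$\big(1-\mathbb E\rho_W(\gamma a)\big)_+\le\operatorname*{avg}_{C\subseteq W}\big(1-\rho_C(a)\big)_++9^p/\lambda. \tag{5}$$

Next we bound the variance. Two cells of level $j$ whose intervals differ on every axis depend on disjoint sets of signs. Among ordered pairs of such cells in $W$, the fraction that share an interval on some axis is at most $pb_{j-1}/b_j\le p\lambda^{-4}$. Each covariance is at most $\lambda^2$. So the standard deviation of $\rho_W(\gamma a)$ is at most $\sqrt p/\lambda$.

Adding this to (5) bounds $\mathbb E(1-\rho_W(\gamma a))_+$. Averaging over $W$ proves the claimed bound for $\mathbb Ef_j(\gamma a)$, and hence for the minimum. □

The signs in Lemma 5 may require many cuts. The next lemma detects the improvement with a single cut, by a penalized minimization as in [Ekeland, 1974].

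**Lemma 6.** *Let $0\le j<J$, and let $f$ be an $L$-Lipschitz, $\Gamma_j$-invariant function from arrays to $[0,1]$. There is a function $\hat f$ with the same properties such that every array $a$ satisfies one of the following:*

*(i) Some cut $T$ of level $j+1$ has $\hat f(Ta)\le\hat f(a)-b_{j+1}^{-2}$.*

*(ii) $f(a)\le\min_{\gamma\in\Gamma_{j+1}}f(\gamma a)+p/b_{j+1}$.*

*Proof.* Let $|\gamma|$ be the least number of cuts of level $j+1$ with product $\gamma$, and define
$$\hat f(a)=\min_{\gamma\in\Gamma_{j+1}}\big(f(\gamma a)+b_{j+1}^{-2}|\gamma|\big).$$
Then $0\le\hat f\le f$. The Lipschitz bound and the invariance are inherited because the group is abelian and acts by isometries.

If the identity attains the minimum, then (ii) follows from $|\gamma|\le pb_{j+1}$. Otherwise, write a minimizer as $\gamma=\gamma'T$ with $|\gamma'|=|\gamma|-1$. Using $\gamma'$ in the definition of $\hat f(Ta)$ gives (i). □

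**Lemma 7.** *There is a $1$-Lipschitz, $\Gamma_1$-invariant function $V$ on arrays such that every $a$ with $\rho(a)<1-\delta$ has a cut $T$ with*
$$V(Ta)\le V(a)-\beta\sqrt N .$$

*Proof.* Apply Lemma 6 to each deficit and put
$$V=\beta\sqrt N\sum_{j=1}^{J-1}b_{j+1}^5\,\hat f_j .$$
This function is $\Gamma_1$-invariant. By (3) and $b_{j+1}\le b_j^4$, its Lipschitz constant is at most $4\beta\sum_{j\ge1} b_j^{-31/16}\le8\beta^{-15/16}\le1$.

Let $\rho(a)<1-\delta$. If (ii) held for all of $f_1,\dots,f_{J-1}$, then Lemma 5 and $f_J=0$ would give
$$f_1(a)\le\sum_{j=1}^{J-1}\left((9^p+p)b_j^{-1/8}+\frac p{b_{j+1}}\right)\le2(9^p+2p)\beta^{-1/8}\le\delta,$$
a contradiction. So (i) holds for some $j$ and some cut $T$ of level $j+1$.

Consider the effect of $T$ on the sum that defines $V$. Terms with index $i>j$ do not change, since $T\in\Gamma_i$. Term $j$ decreases by at least $b_{j+1}^3$. The earlier terms increase by at most $2b_j^5\le2b_{j+1}^{5/2}$ in total. The sum therefore decreases by at least $1$. □

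## 4 Coverings

For $n\ge2d+2$, we set
$$h=n-2d,\qquad t=h/\sqrt n,\qquad\tau=\sqrt{1+t^2},\qquad\beta=\lceil\beta_0\tau^{16}\rceil .$$
This choice gives $\delta\le1/(6\tau^2)$.

In Sections 4.1 and 4.2 we assume $n\ge\beta^{2p}$. Using Lemma 4, we identify $N\ge(1-\delta)n$ of the coordinates with $[R]^p$ and call the others unused. The functions $\rho$ and $V$ extend to $\{-1,1\}^n$ by ignoring the unused coordinates.

### 4.1 Low Energy

**Lemma 8.** *The set $\{x\mid\rho(x)<1-2\delta\}$ is covered by $2p+3$ classes of VC dimension at most $d$.*

*Proof.* For each axis $i$, order the coordinates by listing first the unused ones and then the array positions by nondecreasing $u_i$. Every cut negates a suffix in one of these $p$ orders.

Take the two classes of Lemma 2 for each order, and the ball $\{x\mid Y_n(x)\le-h\}$ of radius $d$. Let $G$ be the set of points with $\rho(x)<1-2\delta$ that remain uncovered. On $G$, the total sum exceeds $-h$, and all prefix sums in all $p$ orders are at most $h$. Colour the cube by Lemma 3, with the function $V$ of Lemma 7 and $r=2h$. We show that the red part and the blue part of $G$ both have slack $h$.

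Let $S$ be large. In any of the orders, let $z$ equal $1$ on the first $l$ coordinates and $-1$ on the rest. For $x\in G$ we have $\langle x,z\rangle=2Y_l(x)-Y_n(x)\le3h$. If $x\in G$ agrees with $z$ on $S$, then Lemma 1 gives
$$\operatorname{dist}(x,\sigma^{(l)})\le2h. \tag{6}$$

Suppose first that $\rho(\sigma)\ge1-\delta$, and take $l=n$. By (3), $2hL_1\le12\tau\beta^{-21}\le\delta$. So (6) would imply $\rho(x)\ge1-2\delta$, and no member of $G$ agrees with $z$ on $S$.

Now suppose that $\rho(\sigma)<1-\delta$. By Lemma 7, there is an order in which $V$ varies along $\sigma^{(0)},\dots,\sigma^{(n)}$ by at least $\beta\sqrt N\ge8h+4$. Choose $l$ so that the ball of radius $2h$ around $\sigma^{(l)}$ is blue. By (6), no red member of $G$ agrees with $z$ on $S$. Choosing a red ball instead does the same for the blue members. □

### 4.2 High Energy

We need a tail estimate with the correct constant in the exponent. The proof is Cramér's change of measure.

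**Lemma 9.** *Let $\tau\ge1$, $\|v\|_2=1$ and $\|v\|_\infty\le M=1/(100\tau^2)$. For a uniform sign vector $\varepsilon$,*
$$P(\langle\varepsilon,v\rangle>\tau)\ge\frac{e^{-\tau^2/2}}{30\tau}.$$

*Proof.* Put $X=\langle\varepsilon,v\rangle$ and let $\tilde P$ have density $e^{\tau X}/\prod_i\cosh(\tau v_i)$ with respect to $P$. The signs remain independent under $\tilde P$. The mean and variance of $X$ become
$$\sum_iv_i\tanh(\tau v_i)\in[\tau-10^{-4},\tau],\qquad\sum_iv_i^2\big(1-\tanh^2(\tau v_i)\big)\in[1-10^{-4},1],$$
where we used $y-y^3/3\le\tanh y\le y$ for $y\ge0$.

The centred summands are bounded by $2M$. By the Berry–Esseen inequality, the distribution function of $X$ is within $3M$ of the normal one with the same mean and variance. That normal density exceeds $0.2$ on $[\tau,\tau+1/\tau]$. Hence
$$\tilde P(\tau<X\le\tau+1/\tau)\ge0.2/\tau-6M\ge0.1/\tau .$$
Finally, $\ln\cosh y\ge y^2/2-y^4/12$ gives $\prod_i\cosh(\tau v_i)\ge\exp(\tau^2/2-10^{-4})$. Changing back to $P$, we obtain
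$$P(X>\tau)\ge\exp(\tau^2/2-10^{-4})\cdot e^{-\tau^2-1}\cdot\frac{0.1}{\tau}\ge\frac{e^{-\tau^2/2}}{30\tau}.\qquad\square$$

**Lemma 10.** *The set $\{x\mid\rho(x)\ge1-2\delta\}$ is covered by $O(\beta^p\tau^3e^{t^2/2})$ Hamming balls of radius $d$.*

*Proof.* Divide the coordinates into the $\beta^p$ cells of level $1$ and one block of unused coordinates. We use centres that are constant on every block, and describe them by vectors $\varepsilon\in\{-1,1\}^{\beta^p+1}$. If $y$ is the vector of block sums of $x$, then $x$ lies in the corresponding ball exactly when $\langle\varepsilon,y\rangle\ge h$.

Let $\rho(x)\ge1-2\delta$. Form $y'$ by truncating each cell sum to absolute value at most $\beta^{1/16}\sqrt{N/\beta^p}$ and setting the entry of the unused block to zero. Then
$$\|y'\|_2^2=N\rho(x)\ge(1-3\delta)n\ge h^2/\tau^2,\qquad\frac{\|y'\|_\infty}{\|y'\|_2}\le\frac1\beta\le\frac1{100\tau^2}.$$

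The contraction principle states that multiplying the coefficients of a Rademacher sum by numbers in $[-1,1]$ at most doubles its tail probabilities [Ledoux and Talagrand, 1991, Theorem 4.4]. Together with symmetry and Lemma 9, it gives
$$P(\langle\varepsilon,y\rangle\ge h)\ge\frac12P(\langle\varepsilon,y'\rangle>h)\ge\frac{e^{-\tau^2/2}}{60\tau}\ge\frac{e^{-t^2/2}}{100\tau}=:q .$$

Thus the centres that cover $x$ form a halfspace of measure at least $q$. Halfspaces in $\mathbb R^{\beta^p+1}$ have VC dimension $\Delta=\beta^p+2$. By the $\epsilon$-net theorem, some $O(\Delta q^{-1}\ln q^{-1})$ points meet every range of measure at least $q$ [Haussler and Welzl, 1987, Blumer et al., 1989]. We take these points as centres and note that $\ln q^{-1}=O(\tau^2)$. □

### 4.3 Tightness of the Counting Bound

**Theorem 1.** *There is an absolute constant $C$ such that for all integers $n\ge1$ and $d\ge0$, with $Q=2^n/B(n,d)$,*
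$$Q\le\kappa(n,d)\le C\,Q\,(1+\ln Q)^C .$$

*Proof.* The lower bound is (1). If $n\le2d+1$, two balls suffice. Otherwise, use the parameters above. By (1), we have $e^{t^2/2}\le Q$ and $\tau^2\le1+2\ln Q$, so $\beta=O((1+\ln Q)^8)$.

If $n<\beta^{2p}$, then (2) gives $\kappa(n,d)\le2\beta^{2p}Q$. If $n\ge\beta^{2p}$, then Lemmas 8 and 10 give
$$\kappa(n,d)\le2p+3+O(\beta^p\tau^3Q).$$
Both bounds have the required form. □

**Theorem 2.** *If $k\to\infty$ and $\ln k=o(d)$, then*
$$D(k,d)=2d+(2+o(1))\sqrt{d\ln k}.$$

*Proof.* If $D(k,d)=2d+h$, then (1) gives $h^2\le2(2d+h)\ln k$. Hence $h\le2\sqrt{d\ln k}+2\ln k$, which is the upper bound.

For the lower bound, fix $0<\eta<1$ and put
$$h=\lfloor2(1-\eta)\sqrt{d\ln k}\rfloor,\qquad n=2d+h,\qquad l=\lceil\sqrt n\rceil .$$
The assumptions give $l=o(h)$ and $h=o(n)$. We use the standard estimate $\binom ni\ge2^{nH(i/n)}/\sqrt{2n}$ for $0<i<n$, where $H$ is the binary entropy. It yields
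$$B(n,d)\ge l\binom n{d-l}\ge\frac{2^n}{\sqrt2}\exp\left(-(1+o(1))\frac{h^2}{2n}\right).$$
So $Q\le k^{(1-\eta)^2+o(1)}$. By Theorem 1, eventually $\kappa(n,d)\le k$, and therefore $D(k,d)\ge2d+h$. Letting $\eta\to0$ finishes the proof. □

## 5 Four Classes

Lemma 8 spends two classes on each of $p$ orders. We can work with a single order if the entries of the array are products of coordinates. This costs a constant factor in the slack.

**Lemma 11.** *There is a constant $c_0>0$ such that for every $m\ge1$, some $1$-Lipschitz function $V_m$ on $\{-1,1\}^m$ varies by at least $c_0\sqrt m$ along $x^{(0)},\dots,x^{(m)}$ for every $x$.*

*Proof.* Fix $\beta=\beta_0$. For $m<p\beta^{2p}$, the function $x_m/2$ works if $c_0$ is small enough. Otherwise, apply Lemma 4 to $m/p$.

Let $s(a)=N^{-1/2}\sum_ua(u)$ and let $\bar s$ be its truncation to $[-1,1]$. The function $f_0=1-\bar s^2$ is $\Gamma_0$-invariant and $4/\sqrt N$-Lipschitz. With $\hat f_0$ from Lemma 6 and $V$ from Lemma 7, put
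$$\Psi=\bar s+3\beta^2\hat f_0+\frac{6\beta}{\sqrt N}V .$$
Its Lipschitz constant is at most $13\beta^2/\sqrt N$, and its last two terms are even. Every array $a$ falls into one of three cases.

1. We have $\rho(a)<1-\delta$. Some cut $T$ lowers the last term by at least $6\beta^2$, while the other terms rise by at most $2+3\beta^2$. Hence $\Psi(\pm Ta)\le\Psi(a)-1$ for both signs.
2. Alternative (i) of Lemma 6 holds for $f_0$. Its cut $T$ has level $1$, so it preserves $V$, and it lowers the middle term by at least $3$. Again $\Psi(\pm Ta)\le\Psi(a)-1$.
3. Neither case applies. The calculation (4) at level $0$ gives $\gamma\in\Gamma_1$ with $s(\gamma a)^2\ge\rho(a)\ge\frac56$. By (ii), $f_0(a)\le\frac16+p/\beta\le\frac12$. Therefore $|\Psi(-a)-\Psi(a)|=2|\bar s(a)|\ge1$.

Divide the last $pN$ coordinates into $p$ consecutive sections. Index section $i$ by $u\in[R]^p$ in order of nondecreasing $u_i$, and define
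$$a_x(u)=\prod_{i=1}^px_{i,u}.$$
Changing one coordinate of $x$ changes at most one entry of $a_x$. A cut $T$ on axis $i$ corresponds to a suffix starting in section $i$, and negating this suffix turns $a_x$ into $(-1)^{p-i}Ta_x$. Negating the last section gives $-a_x$.

So $V_m(x)=\sqrt N\,\Psi(a_x)/(13\beta^2)$ is $1$-Lipschitz and varies by at least $\sqrt N/(13\beta^2)$ along each of the paths. Since $N\ge m/(2p)$, the claim follows. □

**Theorem 3.** *There is a constant $c>0$ such that $D(4,d)\ge2d+c\sqrt d$ for all $d\ge1$.*

*Proof.* Let $h=\lfloor c_0\sqrt d/24\rfloor$. If $h=0$, the bound $D(2,d)\ge2d+1$ suffices. Otherwise we cover the cube of dimension $n=2d+h$ by four classes with slack $h$.

Put $m=\lfloor n/2\rfloor$, and let $A=Y_m$ and $Z=Y_n-Y_m$ be the sums of the two halves. Colour the cube by Lemma 3 with $r=5h$ and the function
$$V_m(x_1,\dots,x_m)+V_{n-m}(x_{m+1},\dots,x_n).$$
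Since $c_0\sqrt m\ge20h+4$, any vector can be moved to the centre of a ball of radius $5h$ of either colour by negating a suffix of either half.

Two classes from Lemma 2 cover everything outside $G=\{x\mid\max_lY_l(x)\le h\}$. We split $G$ into
$$H_3=\{x\in G\mid Z(x)<-2h,\ \text{or } A(x)\ge-3h\text{ and }x\text{ is red}\},\qquad H_4=G\setminus H_3 .$$
Let $S$ be large. We use Lemma 1 for both classes.

*The class $H_3$.* If $A(\sigma)>h$, take $z=(1,\dots,1)$. Agreement on $S$ forces $A(x)>h$, so $x\notin G$.

Otherwise $Z(\sigma)\ge-2h$. Let $z$ equal $-1$ exactly on the coordinates $l+1,\dots,m$, where $l$ is chosen so that the ball of radius $5h$ around $z\sigma$ is blue. Suppose that $x\in H_3$ agrees with $z$ on $S$. Then $Z(x)\ge Z(\sigma)\ge-2h$, so $x$ is red and $A(x)\ge-3h$. It follows that
$$\langle x,z\rangle=2Y_l(x)-2A(x)+Y_n(x)\le9h .$$
Hence $\operatorname{dist}(x,z\sigma)\le5h$ and $x$ is blue, a contradiction.

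*The class $H_4$.* If $Z(\sigma)>2h$, take $z=(-1,\dots,-1)$. Agreement on $S$ forces $Z(x)<-2h$, so $x\notin H_4$.

Otherwise $A(\sigma)\ge-3h$. Let $z$ equal $-1$ exactly on the coordinates $l+1,\dots,n$, where $l\ge m$ is chosen so that the ball of radius $5h$ around $z\sigma$ is red. Suppose that $x\in H_4$ agrees with $z$ on $S$. Then $A(x)\ge-3h$, so $x$ is blue. Since also $Z(x)\ge-2h$, we have
$$\langle x,z\rangle=2Y_l(x)-A(x)-Z(x)\le7h .$$
Hence $\operatorname{dist}(x,z\sigma)\le4h$ and $x$ is red, a contradiction.

This proves the theorem with $c=c_0/48$. □

## 6 Notes

### 6.1 Mistake Bounds

Theorems 1 to 3 become false if the parts are required to have mistake bound at most $d$ in the sense of [Littlestone, 1988], as Hamming balls of radius $d$ do.

**Lemma 12.** *If $k$ classes, each with a deterministic online learner that makes at most $d$ mistakes, cover $\{-1,1\}^n$, then $n\le2d+2^k$.*

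*Proof.* Run all learners on the coordinates in order. Among the coordinates at which the same vector of $k$ predictions occurs, assign the labels $1$ and $-1$ alternately. Every learner then makes at least $(n-2^k)/2$ mistakes. The resulting point belongs to one of the classes, whose learner makes at most $d$. □

### 6.2 Open Cases

The constants above are far from optimized. The proof of Theorem 1 gives the exponent $704$, and we do not know whether $\kappa(n,d)=O(Q)$. For three classes, we know only that $D(3,d)-2d$ lies between $1$ and $O(\sqrt d)$.
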